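# How much does $\ell_1$ minimisation amplify the measurement error?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when plain $\ell_1$ minimisation $\Delta_1$ with an $n\times N$ matrix $\Phi$ of independent symmetric subgaussian entries satisfies
$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|_2+k^{-1/2}\sigma_k^1(x)\big)\qquad\text{for all } x,r.\tag{1}$$
The known proofs require the quotient property LQ. For all log-concave subgaussian entries we find the order of the worst amplification of $r$ as a function of $k$. It turns out that (1) can hold without LQ. For uniform entries the amplification is $\sqrt{\log(e+kN^2/n^3)}$, while for Bernoulli entries it is $\sqrt{\log(N/n)}$ already for $k=1$. In the maximal range of $k$ we show that (1) is equivalent to LQ, and to a Gaussian lower bound on the tails of the entries.

## 1 General description of the problem

A signal $x\in\mathbb R^N$ is observed through $y=\Phi x+r\in\mathbb R^n$, and nothing is known about the error $r$. We decode by
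$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\Phi z=y\}.$$
Ties may be broken by any rule; our upper and lower estimates hold for every rule. We write $\sigma_k^1(x)$ for the $\ell_1$ distance from $x$ to the $k$-sparse vectors, $x|S$ for the vector equal to $x$ on $S$ and to zero elsewhere, and $\mathcal B_p$ for the unit ball of $\ell_p$.

Let $\xi$ be a symmetric subgaussian random variable of variance one, and let $X\in\mathbb R^n$ consist of independent copies of $\xi$. Let $A$ have columns $a_1,\dots,a_N$ which are independent copies of $X$. As in [17] we call $\Phi=n^{-1/2}A$ a *standard matrix*. We put
$$L=\log(N/n),\qquad \delta=\sqrt{k/n},$$
and assume throughout that
$$n\ge C_0,\qquad C_0n\le N\le \exp(n^{1/5}),\qquad 1\le k\le \frac{n}{C_0L}.\tag{2}$$
All constants, including those implicit in $\asymp$, depend only on the law of $\xi$. The constant $C_0$ is large and is chosen last. "With overwhelming probability" means with probability at least $1-e^{-c\sqrt n}$.

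**Definition 1.1** *The amplification $\operatorname{Amp}_k(\Phi)$ is the least number $M$ such that $\|\Delta_1(\Phi x+r)-x\|_2\le M\|r\|_2$ for all $k$-sparse $x$ and all $r\in\mathbb R^n$.*

Clearly (1) gives $\operatorname{Amp}_k(\Phi)\le C$. For the converse, recall that with overwhelming probability $\Phi$ has the restricted isometry property (RIP) of order $2k$ with a small constant, i.e. it almost preserves the norms of $2k$-sparse vectors [5, Ch. 9]. Split $x$ into blocks $T_1,T_2,\dots$ of $k$ coordinates in order of decreasing magnitude. Then $\sum_{i\ge3}\|x|T_i\|_2\le k^{-1/2}\sigma^1_k(x)$. Treating $\sum_{i\ge 3}\Phi(x|T_i)$ as a part of the error, we get (1) with $C=2\operatorname{Amp}_{2k}(\Phi)+1$.

Wojtaszczyk [17] pointed out that the proof of (1) needs a property which Bernoulli matrices lack. He proposed two remedies: to rotate half of the columns, or to add Gaussian columns in the decoder. We ask when a remedy is needed at all, that is, how large $\operatorname{Amp}_k(\Phi)$ really is.

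## 2 Known and new estimates

**Definition 2.1 ([16])** *$\Phi$ has $LQ(\mu,k)$ if $\Phi(\mathcal B_1)\supset\mu k^{-1/2}\mathcal B_2$.*

**Theorem 2.2** *(a) ([16]) RIP of order $2k$ with a small constant and $LQ(\mu,k)$ imply (1) with $C=C(\mu)$.*

*(b) ([3]; in this form [5, Theorem 11.10]) With overwhelming probability a standard matrix satisfies (1) with $\|r\|_2$ replaced by $\max(\|r\|_2,\sqrt L\|r\|_\infty)$. In particular $\operatorname{Amp}_k(\Phi)\le C\sqrt L$.*

LQ in the maximal range $k\asymp n/L$ is known for Gaussian [16], Weibull [4] and, more generally, super-Gaussian entries [9]. Guédon, Krahmer, Kümmerle, Mendelson and Rauhut [7] proved a quotient property for very general columns, with respect to a norm given by a floating body; see [1] for structured matrices. Lower bounds for the recovery error with Gaussian matrices can be found in [2, 15].

A quotient property is necessary if the recovery error is measured in $\ell_1$, as one sees by taking $x=0$. That argument says nothing about the Euclidean error in (1). Experiments in [9] show that Bernoulli matrices do worse than Gaussian ones when the error is concentrated on few coordinates. We know of no proof that the loss is unbounded, and of no proof of (1) for bounded entries with $N/n\to\infty$. Both phenomena occur.

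**Theorem 2.3** *With overwhelming probability*

*(a) $\operatorname{Amp}_k(\Phi)\asymp\sqrt L$ if $\xi=\pm1$;*

*(b) $\operatorname{Amp}_k(\Phi)\asymp\sqrt{\log(e+kN^2/n^3)}$ if $\xi$ is uniform on $[-\sqrt3,\sqrt3]$;*

*(c) $\operatorname{Amp}_k(\Phi)\asymp 1+\sqrt{k/n}\;L^{1-1/p}$ if $\xi$ has density proportional to $e^{-b|t|^p}$, $2\le p<\infty$.*

*The upper estimate in (b) holds for every log-concave $\xi$.*

In (a) a $1$-sparse signal and an error in a single measurement suffice. In both (a) and (b) the polytope $A(\mathcal B_1)$ lies in a fixed cube, so LQ fails equally badly and the quotient method gives only $\sqrt L$. Yet in (b) the estimate (1) holds exactly when $k=O(n^3/N^2)$. For example, if $N=n^{5/4}$, the amplification is bounded for $k\le\sqrt n$ and is of order $\sqrt{\log n}$ for $k\ge n^{0.51}$. In (c) the threshold is $k\asymp n/L^{2-2/p}$.

Parts (b) and (c) come from a general formula. Define the half-space depth and the floating bodies of $X$ by
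$$\operatorname{dep}(y)=\inf_{v\in\mathbb R^n}\mathbb P(\langle v,X\rangle\ge\langle v,y\rangle),\qquad K_t=\{y:\operatorname{dep}(y)\ge\tfrac12e^{-t}\}.$$
We write $\|\cdot\|_{K_L}$ for the norm with unit ball $K_L$.

**Definition 2.4** *Let $0<\theta\le 1/(2\sqrt L)$. A pair $(y,s)$ is $\theta$-admissible if $y$ has at most $n^{1/4}$ nonzero coordinates, $0\le s\le L$, and*
$$y\in K_{L-s},\qquad \|y\|_{K_L}\ge1-\theta\sqrt s .$$
*We denote by $\Theta(\theta)$ the supremum of $\sqrt s/\|y\|_2$ over such pairs.*

Thus $\Theta$ is large when the boundaries of many consecutive floating bodies crowd together near a point of small norm. By contrast, LQ reflects only the distance of these boundaries from the origin.

**Theorem 2.5** *If $\xi$ has a log-concave density, then with overwhelming probability*
$$c\big(1+\Theta(c\delta)\big)\le \operatorname{Amp}_k(\Phi)\le C\big(1+\Theta(C\delta)\big).$$

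Our last result needs no regularity of $\xi$. In it $(n,N,k)$ runs over the triples satisfying (2) with $k=\lfloor n/(C_0L)\rfloor$.

**Theorem 2.6** *The following are equivalent.*

*(i) For some $c>0$ we have $\mathbb P(|\xi|\ge t)\ge ce^{-t^2/c}$ for all $t>0$.*

*(ii) For some $C_0,\mu>0$ and all triples, $\Phi$ has $LQ(\mu,k)$ with probability at least $3/4$.*

*(iii) For some $C_0,C$ and all triples, (1) holds with probability at least $1/2$.*

The implications (i)⇒(ii)⇒(iii) are essentially those of [9] and [16]. The new part is the converse.

## 3 Depth and convex hulls

We use the following result of Hayakawa, Lyons and Oberhauser. Its second part sharpens [7].

**Theorem 3.1 ([8, Theorems 14 and 24])** *Let $P$ be the convex hull of $m$ independent copies of $X$, and let $0<\beta<1$.*

*(a) If $\operatorname{dep}(y)\ge\beta$ and $m\ge3n/\beta$, then $y\in P$ with probability at least $1-2^{-n}$.*

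*(b) If $m\ge12n/\beta$, then $P\supset\frac12\{y:\operatorname{dep}(y)\ge\beta\}$ with probability at least $1-e^{-n}$.*

If $y$ and $w$ have disjoint supports, independence and symmetry of the coordinates give
$$\operatorname{dep}(y+w)\ge\operatorname{dep}(y)\operatorname{dep}(w),\qquad \operatorname{dep}(te_i)\ge\tfrac14\mathbb P(|\xi|\ge|t|).\tag{3}$$
Put $J_s=\mathcal B_\infty\cap\sqrt s\,\mathcal B_2$. The next lemma is the block argument of [14, 13].

**Lemma 3.2** *There are $c_1,p_0\in(0,1)$ such that $\operatorname{dep}(y)\ge p_0e^{-s/2}$ for all $s>0$ and $y\in2c_1J_s$.*

*Proof.* By the Paley–Zygmund inequality there is $p_0\in(0,1/2]$ with $\mathbb P(\langle v,X\rangle\ge\|v\|_2/2)\ge p_0$ for all $v$. Let $m\geq1$ be an integer and $w\in J_m$. Grouping coordinates greedily, we split them into at most $m$ blocks $B$ with $\|w|B\|_2^2\le2$. For any $v$, with probability at least $p_0^m$,
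$$\langle v,X\rangle\ge\tfrac12\sum_B\|v|B\|_2\ge\langle v,w/3\rangle .$$
So $\operatorname{dep}(w/3)\ge p_0^m$. Now take $\beta=1/(2\log(1/p_0))$, $m=\lceil\beta s\rceil$ and $c_1=\sqrt\beta/6$, so that $6c_1J_s\subset J_m$. ∎

With Theorem 3.1(b) and $C_1=20/p_0$ we obtain

**Corollary 3.3** *If $s\ge0$ and $m\ge C_1ne^s$, then the convex hull of $m$ independent copies of $X$ contains $c_1J_{s+1}$ with probability at least $1-e^{-n}$.*

In particular, using also Bernstein's inequality, with overwhelming probability
$$A(\mathcal B_1)\supset c_1\mathcal B_2,\qquad \max_j\|a_j\|_2\le2\sqrt n.\tag{4}$$
On this event the choice $x=e_1$, $r=-\Phi e_1$ gives $\operatorname{Amp}_k(\Phi)\ge1/2$.

Now suppose that $\xi$ is log-concave. For $v\ne0$ and $t\ge0$ define $q_v(t)\geq 0$ by $\mathbb P(|\langle v,X\rangle|\ge q_v(t))=e^{-t}$, and put $q_0=0$. The variable $\langle v,X\rangle$ has an even log-concave density, which has three consequences.

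- **(Q1)** The function $q_v$ is increasing and concave, with $q_v(0)=0$. We can write $|\langle v,X\rangle|=q_v(E)$ with $E$ a standard exponential variable.
- **(Q2)** If $\|v\|_2=1$, the density of $\langle v,X\rangle$ is at most $1$. Hence $q_v(t')-q_v(t)\ge\frac12(e^{-t}-e^{-t'})$ for $t\le t'$.
- **(Q3)** We have $K_t=\{y:\langle v,y\rangle\le q_v(t)\text{ for all }v\}$, so $\|y\|_{K_L}=\max_{v\neq 0}\langle v,y\rangle/q_v(L)$. If $y$ is supported on $I$, it suffices to test $v$ supported on $I$. Indeed $q_{v|I}\le q_v$, because adding an independent variable to a symmetric unimodal one cannot increase the probability of a symmetric interval.

By (Q3) and (Q2), for each $\theta$-admissible pair there is a unit vector $v$ with
$$(1-\theta\sqrt s)\,q_v(L)\le\langle v,y\rangle\le q_v(L-s),\qquad \|y\|_2\ge\tfrac12q_v(L)\ge\tfrac18.\tag{5}$$

**Lemma 3.4** *Let $E_1,\dots,E_N$ be independent standard exponential variables and $0\le t\le L$. With overwhelming probability $\sum_j(E_j-t)_+^2\le9Ne^{-t}$.*

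*Proof.* Note that $Ne^{-t}\ge n$. By Chernoff's inequality, at most $2Ne^{-t}$ of the $E_j$ exceed $t$, except with probability $e^{-cn}$. Given the set of these indices, the excesses are independent standard exponential variables, so their Euclidean norm has mean at most $2\sqrt{Ne^{-t}}$. The product exponential measure satisfies a dimension-free Poincaré inequality. Hence this $1$-Lipschitz function exceeds its mean by $\sqrt n$ with probability at most $Ce^{-c\sqrt n}$, see [11]. ∎

## 4 Errors which are amplified

The error will move the data to a point of $A(\mathcal B_1)$ near which the boundary is almost flat. There the signal can be reproduced by wrong columns at almost no additional cost. Log-concavity is not needed for this.

**Proposition 4.1** *There are $c_2\in(0,1)$ and $s_0$ with the following property. Let $s_0\le s\le L$. Let $y\in K_{L-s}$ be supported on a set $I$ with $\#I\le n^{1/4}$, and let $u\in\mathbb R^n$ satisfy $\langle u,y\rangle\ge1-c_2\delta\sqrt s$. Then with overwhelming probability the inequality*
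$$\sum_j(|\langle u,a_j\rangle|-1)_+^2\le k\tag{6}$$
*implies $\operatorname{Amp}_k(\Phi)\ge c\sqrt s/(1+\|y\|_2)$. This is witnessed by an error supported on $I$.*

*Proof.* Let $x$ be equal to $c_1\sqrt{s/(kn)}$ on $S=\{1,\dots,k\}$ and to zero elsewhere. Then $\|x\|_1=c_1\delta\sqrt s$. The coordinates of $g=Ax$ are independent, with variance $c_1^2s/n$ and subgaussian norm at most $C\sqrt{s/n}$. So with overwhelming probability
$$\|g\|_2\le2c_1\sqrt s,\qquad\|g\|_\infty\le c_1\sqrt s\,n^{-1/4}\le c_1n^{-3/20}.$$
Then $g|I^c\in2c_1J_s$ and $\|g|I\|_2\le1$.

Fix $a_1,\dots,a_k$ for which this holds. Replacing $(y,u)$ by $(-y,-u)$ if necessary, we have $\langle u,g|I\rangle\le0$. Put $r=n^{-1/2}(y-g|I)$, so that
$$\sqrt n(\Phi x+r)=y+g|I^c,\qquad \sqrt n\|r\|_2\le1+\|y\|_2.$$
By (3) and Lemma 3.2, the depth of $y+g|I^c$ is at least $\frac12p_0e^{s/2-L}\ge6n/N$ if $s_0$ is large. By Theorem 3.1(a) this point lies in $\operatorname{conv}(a_j)_{j>k}$ with probability at least $1-2^{-n}$. In that case every minimiser $z$ has $\|z\|_1\le1$.

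For $h=z-x$ the triangle inequality gives
$$\|h\|_1\le\|z\|_1-\|x\|_1+2\|h|S\|_1\le1-c_1\delta\sqrt s+2\sqrt k\|h\|_2 .$$
On the other hand $Ah=y-g|I$, so (6) gives
$$1-c_2\delta\sqrt s\le\langle u,Ah\rangle\le\|h\|_1+\sqrt k\|h\|_2 .$$
With $c_2=c_1/2$ we get $\sqrt n\|h\|_2\ge c_1\sqrt s/6$. ∎

*Proof of Theorem 2.3(a).* Take $y=u=e_1$ and $s=L-1$. By (3) we have $y\in K_1$, and the sum in (6) is zero. The upper estimate is Theorem 2.2(b). ∎

*Proof of the lower estimate in Theorem 2.5.* Take a $c_2\delta$-admissible pair with $\sqrt s/\|y\|_2\ge\frac12\Theta(c_2\delta)$. If $s$ is bounded by a constant, then so is $\Theta(c_2\delta)$ by (5), and $\operatorname{Amp}_k(\Phi)\ge1/2$ suffices.

Otherwise take $v$ from (5) and put $u=v/q_v(L)$. For $t\ge L$, concavity and (5) give
$$q_v(t)-q_v(L)\le(t-L)\,\frac{q_v(L)-q_v(L-s)}{s}\le(t-L)\,\frac{\delta\,q_v(L)}{\sqrt s}.$$
By (Q1) and Lemma 3.4, with overwhelming probability the sum in (6) is at most $9n\delta^2/s\le k$. Proposition 4.1 applies, and $1+\|y\|_2\le9\|y\|_2$. ∎

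## 5 Stability without LQ

We now prove the upper estimate in Theorem 2.5. The idea is that the dual solution of the $\ell_1$ problem singles out a few rows of $A$. These rows rank the columns, and the remaining rows are independent of the ranking.

Put $\Lambda=L-\log(2C_1)$. For each set $I$ with $1\le\#I\le n^{1/4}$ fix an $N^{-2}$-net $\mathcal N_I$ of the unit sphere of $\mathbb R^I$ with at most $(3N^2)^{\#I}$ points. By (2) there are at most $\exp(Cn^{9/20})$ pairs $(I,v)$ with $v\in\mathcal N_I$. For such a pair write
$$\langle v,a_j\rangle=\varepsilon_jq_v(E_j),\quad\varepsilon_j=\pm1,\qquad s_j=(\Lambda-E_j)_+ .$$

**Lemma 5.1** *There is $C_2$ such that with overwhelming probability all pairs $(I,v)$ satisfy the following.*

*(a) $\sum_j(E_j-\Lambda)_+^2\le C_2^2n$.*

*(b) For $0\le t\le\Lambda$ and all $w$ supported on $I^c$,*
$$\max\{\varepsilon_j\langle w,a_j\rangle:E_j\ge\Lambda-t\}\ge c_1\max_{y\in J_t}\langle w,y\rangle .$$

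*(c) For all $h\in\mathbb R^N$,*
$$\sqrt n\|h\|_2\le C_2\Big(\|Ah\|_2+\sum_j(1+\sqrt{s_j})|h_j|\Big).$$

*Proof.* By the union bound it suffices to treat one pair. Part (a) is Lemma 3.4, since $Ne^{-\Lambda}=2C_1n$.

We have $\mathbb Ee^{-2s_j}\le2e^{-\Lambda}$. So by Chernoff's inequality, with overwhelming probability
$$\sum_je^{-2s_j}\le8C_1n,\qquad \#\{j:E_j\ge\Lambda-m\}\ge C_1ne^m\quad(m=0,1,\dots,\lfloor\Lambda\rfloor).$$
These events depend only on the rows in $I$. Fix these rows so that they hold. The vectors $\varepsilon_ja_j|I^c$ are then independent copies of $X|I^c$. Corollary 3.3, projected onto $\mathbb R^{I^c}$ and applied for each $m$, gives (b), because $J_t\subset J_{\lfloor t\rfloor+1}$.

For (c) let $B$ be formed by the $n'\ge n/2$ rows outside $I$. We use the matrix deviation inequality [12, Theorem 1.4]: for $T\subset\mathcal B_2$, with probability at least $1-e^{-t^2}$,
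$$\sup_{h\in T}\big|\|Bh\|_2-\sqrt{n'}\|h\|_2\big|\le C\Big(\mathbb E\sup_{h\in T}\langle G,h\rangle+t\Big),$$
where $G$ is a standard Gaussian vector. Put $\omega_j=1+\sqrt{s_j}$ and
$$T=\Big\{h\in\mathcal B_2:\sum_j\omega_j|h_j|\le\beta\sqrt n\Big\}.$$
For $D\ge2$ we have $\mathbb E(|G_j|-D\omega_j)_+^2\le e^{-D^2\omega_j^2/2}\le e^{-D^2/2}e^{-2s_j}$. Therefore
$$\mathbb E\sup_{h\in T}\langle G,h\rangle\le D\beta\sqrt n+\big(8C_1ne^{-D^2/2}\big)^{1/2}.$$
Choose $D$ large, then $\beta$ small, and let $t$ be a small multiple of $\sqrt n$. We get $\|Bh\|_2\ge\sqrt n/2$ for all unit vectors in $T$. Unit vectors outside $T$ satisfy $\sum\omega_j|h_j|>\beta\sqrt n$. Since $\|Ah\|_2\ge\|Bh\|_2$, part (c) follows. ∎

The rest of the argument is deterministic. Assume (4) and the conclusion of Lemma 5.1. Let $x$ be $k$-sparse with support $S$, let $z$ be a minimiser for $\Phi x+r$, and let $h=z-x\ne0$. By homogeneity we may assume $\|h\|_1=1$. We write
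$$\operatorname{av}(f_j)=\sum_j|h_j|f_j,\qquad R=\sqrt n\|h\|_2,\qquad\rho=\|Ah\|_2=\sqrt n\|r\|_2 .$$
We have to bound $R/\rho$, so we may assume $R\ge M\rho$, where $M$ is a large constant not depending on $C_0$. From $h$ we will construct an admissible pair.

By linear programming duality there is $u\in\mathbb R^n$ with $|\langle u,a_j\rangle|\le1$ and $\langle u,a_j\rangle z_j=|z_j|$ for all $j$. By (4), $\|u\|_2\le1/c_1$. Since $h=z$ outside $S$,
$$1\le\langle u,Ah\rangle+2\|h|S\|_1\le\langle u,Ah\rangle+2\delta R.\tag{7}$$

**Step 1. Averages.** Take any pair $(I,v)$. If $M\ge2C_2$, Lemma 5.1(c) gives
$$R\le2C_2\big(1+\operatorname{av}(\sqrt{s_j})\big)\le4C_2\sqrt L .$$
So $\delta R\le4C_2/\sqrt{C_0}$ is as small as we wish. Now (7) gives $\rho\ge c_1/2$, so $R\ge c_1M/2$ is as large as we wish. From the last display and from Lemma 5.1(a) we get
$$\operatorname{av}(\sqrt{s_j})\ge\frac{R}{4C_2},\qquad\operatorname{av}\big((E_j-\Lambda)_+\big)\le C_2R.\tag{8}$$
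Put $s=R^2/(32C_2^2)$. Then $\operatorname{av}(s_j)\ge2s$. As $E_j=\Lambda-s_j+(E_j-\Lambda)_+$, we obtain
$$0\le\operatorname{av}(E_j)\le\Lambda-2s+C_2R\le\Lambda-s-2.\tag{9}$$

**Step 2. We have $(Ah)|I\in K_{L-s}$ whenever $1\le\#I\le n^{1/4}$.** Put $t=\Lambda-s-2$. For $v\in\mathcal N_I$, Jensen's inequality and (9) give
$$\langle v,Ah\rangle\le\operatorname{av}(q_v(E_j))\le q_v(t).$$
Let $w\in\mathbb R^I$ be any unit vector, and take $v\in\mathcal N_I$ with $\|w-v\|_2\le N^{-2}$. By (4), $\langle w,Ah\rangle\le q_v(t)+1/N$. By Chebyshev's inequality for $\langle w-v,X\rangle$,
$$\mathbb P\big(|\langle w,X\rangle|\ge q_v(t)-1/N\big)\ge e^{-t}-N^{-2}\ge e^{-t-1}.$$
Hence $q_v(t)\le q_w(t+1)+1/N$. Finally, (Q2) and $e^{-t}\ge n/N$ give $q_w(t+2)-q_w(t+1)\ge2/N$. So $\langle w,Ah\rangle\le q_w(t+2)\le q_w(L-s)$, and the claim follows from (Q3).

**Step 3. Splitting $u$.** Remove the coordinate of $u$ of largest modulus. Go on removing the largest remaining one until the remainder $u''$, of norm $\eta=\|u''\|_2$, satisfies
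$$\eta\le\delta\qquad\text{or}\qquad\|u''\|_\infty\le\eta/\sqrt L .$$
Each removal after the first multiplies $\eta^2$ by at most $1-1/L$. Since $\delta^2\ge1/n$, the set $I$ of removed coordinates satisfies
$$\#I\le2+L\log(n/c_1^2)\le n^{1/4}.$$
Put $\alpha=\|u|I\|_2$ and take $v\in\mathcal N_I$ with $\|u|I-\alpha v\|_2\le\alpha N^{-2}$. By (4), $|\langle u|I-\alpha v,a_j\rangle|\le1/N$ for all $j$. From now on we use this pair $(I,v)$, and we put
$$\gamma(t)=1+\frac1N-\alpha q_v(t),\qquad\lambda=\frac{q_v'(\Lambda)}{q_v(\Lambda)},$$
where $q_v'$ is the right derivative.

The inequality $\varepsilon_j\langle u,a_j\rangle\le1$ gives $\varepsilon_j\langle u'',a_j\rangle\le\gamma(E_j)$. The function $\gamma$ is nonincreasing, so Lemma 5.1(b) with $t=0$ gives $\gamma(\Lambda)\ge0$. If $\eta>\delta$, then $\sqrt t\,u''/\eta\in J_t$ for $t\le L$, and the same lemma gives
$$\gamma(\Lambda-t)\ge c_1\eta\sqrt t\qquad(0\le t\le\Lambda).\tag{10}$$
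By concavity $0\le q_v(t)\le q_v(\Lambda)(1+\lambda(t-\Lambda))$. Together with $\gamma(\Lambda)\ge0$ this gives, for any value of $\eta$,
$$\gamma(t)\ge(1+1/N)\,\lambda(\Lambda-t)\qquad(t\ge0).\tag{11}$$

**Step 4. We have $\eta,\lambda\le C\delta$.** From (7) and $2/N\le\delta R$ we get
$$\alpha\langle v,Ah\rangle\ge1+\frac1N-\eta\rho-3\delta R.\tag{12}$$
Since $\langle v,Ah\rangle\le\operatorname{av}(q_v(E_j))$, it follows that
$$\operatorname{av}(\gamma(E_j))\le(\eta/M+3\delta)R.\tag{13}$$
By (11) and (9) the left side is at least $\lambda s$, and $s\ge R$ because $R$ is large. So $\lambda\le\eta/M+3\delta$. This settles the case $\eta\le\delta$.

If $\eta>\delta$, then (10) and (11) give
$$\gamma(E_j)\ge c_1\eta\sqrt{s_j}-2\lambda(E_j-\Lambda)_+\qquad\text{for all } j.$$
We average and use (8) and (13):
$$\frac{c_1\eta}{4C_2}\le 2C_2\lambda+\frac\eta M+3\delta\le(1+2C_2)\Big(\frac\eta M+3\delta\Big).$$
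For $M$ large this gives $\eta\le C\delta$, and then $\lambda\le C\delta$.

**Step 5. The admissible pair.** Let $y=(Ah)|I$. By (12) and Step 4, $\alpha\langle v,y\rangle\ge1-C\delta R>0$. By (11) with $t=L$ we have $\alpha q_v(L)\le1+C\delta$. Hence
$$\|y\|_{K_L}\ge\frac{\langle v,y\rangle}{q_v(L)}\ge\frac{1-C\delta R}{1+C\delta}\ge1-C_3\delta\sqrt s .$$
By (9) and Step 2 the pair $(y,s)$ is $C_3\delta$-admissible. Since $\|y\|_2\le\rho$,
$$\frac{\|h\|_2}{\|r\|_2}=\frac R\rho\le\frac{C\sqrt s}{\|y\|_2}\le C\,\Theta(C_3\delta).$$
This completes the proof of Theorem 2.5. ∎

## 6 The number $\Theta$

We now deduce parts (b) and (c) of Theorem 2.3. Write $q=q_{e_1}$. By (Q3) the vector $y=q(L-s)e_1$ lies in $K_{L-s}$ and has $\|y\|_{K_L}=q(L-s)/q(L)$. Both lower estimates use this vector.

**Uniform entries.** First let $\xi$ be any log-concave variable, and let $(y,s)$ be $\theta$-admissible with $\sqrt s/\|y\|_2\ge1$. Then $q_v(L)\le2\sqrt s$ in (5), and (Q2) gives
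$$\tfrac12e^{-L}(e^s-1)\le q_v(L)-q_v(L-s)\le\theta\sqrt s\,q_v(L)\le2\theta s .$$
Since $e^s-1\ge se^{s/2}$, we get $s\le2\log(4\theta N/n)$. With $\|y\|_2\ge1/8$ this shows
$$\Theta(\theta)\le C\sqrt{\log(e+\theta N/n)} .$$

For uniform entries $q(t)=\sqrt3(1-e^{-t})$. If $s=\log(\theta N/n)\ge1$, then
$$q(L-s)/q(L)\ge1-e^{s-L}=1-\theta\ge1-\theta\sqrt s,$$
so $\Theta(\theta)\ge\sqrt{s/3}$. Thus $1+\Theta(\theta)\asymp\sqrt{\log(e+\theta N/n)}$. As $(\delta N/n)^2=kN^2/n^3$, we have proved (b) and the last assertion of Theorem 2.3.

**Density proportional to $e^{-b|t|^p}$.** The moment estimate of Gluskin and Kwapień [6] (see also [10]) states that for $t\ge2$
$$\big(\mathbb E|\langle v,X\rangle|^t\big)^{1/t}\asymp H_v(t):=\max\Big\{\langle v,w\rangle:\sum_i\max(w_i^2,|w_i|^p)\le t\Big\}.$$
The left side lies between $q_v(t)/e$ and $2q_v(t)$. Indeed, $\mathbb P(E\ge t)=e^{-t}$, and $q_v(E)\le q_v(t)(1+E/t)$ by (Q1). So $q_v(t)\asymp H_v(t)$.

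For $\nu\ge1$ we have $H_v(\nu^pt)\ge\nu H_v(t)$. Also $H_v(1)=1$ for unit $v$, and $H_{e_1}(L)=L^{1/p}$. Hence there is $D=D(p)>1$ such that for all unit $v$
$$q_v(L)\ge cL^{1/p},\qquad q_v(DL)\ge2q_v(L),\qquad q(L)\le CL^{1/p}.$$
By concavity the middle inequality implies $q_v(L)-q_v(L-s)\ge s\,q_v(L)/(DL)$. So (5) forces $\sqrt s\le D\theta L$ and $\|y\|_2\ge cL^{1/p}$. This gives $\Theta(\theta)\le C\theta L^{1-1/p}$.

Conversely, for $s=\theta^2L^2\le L/4$ concavity gives $q(L-s)/q(L)\ge1-s/L=1-\theta\sqrt s$. So $\Theta(\theta)\ge\theta L/q(L)\ge c\theta L^{1-1/p}$. This proves (c). ∎

## 7 The maximal range of $k$

It remains to prove Theorem 2.6.

**(i)⇒(ii).** By (3) and (i), a coordinate with $|y_i|>2c_1$ has $\operatorname{dep}(y_ie_i)\ge e^{-Cy_i^2}$. Lemma 3.2 applies to the vector of the remaining coordinates. So (3) gives $\operatorname{dep}(y)\ge p_0e^{-C\|y\|_2^2}$ for all $y$. This is at least $12n/N$ when $\|y\|_2\le c\sqrt L$. By Theorem 3.1(b), $\Phi(\mathcal B_1)\supset\frac c2\sqrt{L/n}\,\mathcal B_2$ with probability at least $1-e^{-n}$, which is (ii).

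**(ii)⇒(iii).** We may enlarge $C_0$ at the cost of decreasing $\mu$. Then RIP holds with overwhelming probability, and Theorem 2.2(a) applies.

**(iii)⇒(i).** By (iii), $\operatorname{Amp}_k(\Phi)\le C$ with probability at least $1/2$. As $\operatorname{Amp}_k$ is nondecreasing in $k$, we may enlarge $C_0$ so that Proposition 4.1 applies. Suppose that (i) fails, and put
$$q(t)=\max\{b:\mathbb P(|\xi|\ge b)\ge e^{-t}\}.$$
Then $\liminf_{t\to\infty}q(t)/\sqrt t=0$, while $q(t)\ge c$ for large $t$.

Let $\kappa=c_2^2/(16C_0)$ and $t_i=(1-2\kappa)^{-i}$. Since $q$ is monotone, also $\liminf_i q(t_i)/\sqrt{t_i}=0$. Discard the initial zero terms of this sequence and pass to its successive record minima. We obtain values $t\to\infty$ along which
$$q(t)/\sqrt t\to0,\qquad q((1-2\kappa)t)\ge(1-2\kappa)q(t).$$
For such $t$ take $n=\lceil t^6\rceil$, $N=\lceil ne^{(1-\kappa)t}\rceil$ and $k=\lfloor n/(C_0L)\rfloor$. For large $t$ condition (2) holds and $(1-\kappa)t\le L\le t$. Put
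$$y=q((1-2\kappa)t)\,e_1,\qquad u=e_1/q(t),\qquad s=\kappa t/2 .$$

We check the hypotheses of Proposition 4.1. By (3), $\operatorname{dep}(y)\ge\frac14e^{-(1-2\kappa)t}$, so $y\in K_{L-s}$ for large $t$. Since $\delta^2s\ge\kappa/(4C_0)$,
$$\langle u,y\rangle\ge1-2\kappa\ge1-c_2\delta\sqrt s .$$
Next, $\mathbb P(|\xi|>q(t))\le e^{-t}$ and $\xi$ is subgaussian, so Hölder's inequality gives $\mathbb E\,\xi^2\mathbf 1_{\{|\xi|>q(t)\}}\le Cte^{-t}$. The sum in (6) therefore has mean at most $Cnte^{-\kappa t}=o(k)$. By Markov's inequality (6) holds with probability tending to one.

Proposition 4.1 now shows that with probability tending to one
$$\operatorname{Amp}_k(\Phi)\ge\frac{c\sqrt{\kappa t}}{1+q(t)}\longrightarrow\infty .$$
This contradicts (iii). ∎
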